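\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\de}{\Delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

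\title{On Small-Gain Conditions for Monotone Mean Field Games with
Distribution-Dependent and Weakly Nonlinear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study mean field games (MFGs) whose costs have Lipschitz gradients and are displacement monotone, the running cost jointly in the state and the control. Bensoussan, Huang, Tang and Yam proved a global well-posedness theorem of this type for linear dynamics that do not involve the population distribution. We let both the drift and the controlled, possibly degenerate diffusion depend on the distribution. We prove existence and uniqueness of the equilibrium under one explicit inequality between the monotonicity constants, the Lipschitz constants and the gains of the linear system. If that system is mean-square stabilizable, the inequality does not involve the horizon. It is sharp for two families of examples. Under the same inequality, we then admit sufficiently small nonlinear terms with decaying curvature in both the drift and the diffusion, with no rank condition on the control. Finally, for strongly monotone running costs and a constant linear part acting only on the drift, we determine exactly when small perturbations are admissible on all horizons at once. Nonlinear perturbations are admissible if and only if all uncontrollable eigenvalues have negative real part. Perturbations depending only on the distribution are admissible if and only if these real parts are nonpositive, or the control does not act on the state.\\

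\noindent\textbf{Keywords:} Mean field games; Forward-backward stochastic differential equations; Displacement monotonicity; Distribution-dependent dynamics; Stabilizability; Controlled diffusion; Cone property.\\

\noindent\textbf{Mathematics Subject Classification (2020):} 49N80; 60H10; 93E20; 93E15.
\end{abstract}

\section{Introduction}

Mean field games (MFGs) describe Nash equilibria of large populations of weakly interacting agents. They go back to Lasry--Lions \cite{LL} and Huang--Caines--Malham\'e \cite{HCM}. For the probabilistic theory, see Carmona--Delarue \cite{CD}; for the master equation, see Cardaliaguet--Delarue--Lasry--Lions \cite{CDLL}. Uniqueness on long horizons usually rests on a monotonicity condition. For displacement monotonicity, see Ahuja--Ren--Yang \cite{ARY}, Gangbo--M\'esz\'aros--Mou--Zhang \cite{GMMZ}, M\'esz\'aros--Mou \cite{MM} and Jackson--Tangpi \cite{JT}. For a comparison of such conditions from the control viewpoint, see Bensoussan--Huang--Tang--Yam \cite{BHTY}. This article asks how far the population may enter the \emph{dynamics} of a displacement monotone game before well-posedness is lost.

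Let $B$ be a $k$-dimensional Brownian motion on a complete probability space. Let $\{\F_s\}$ be the augmented filtration generated by $B$ and an independent initial $\sigma$-field. We write $z=(x,v)\in\R^n\times\R^d$ for a state and a control, and $h=(b,\sigma)\in\HH:=\R^n\times\R^{n\times k}$ for a drift and a diffusion. We abbreviate $b\,ds+\sigma\,dB_s$ to $h\,d\bB_s$. Given $t\in[0,T]$ and $\xi\in L^2_{\F_t}$, an \emph{equilibrium} is a control $\widehat v$ such that
\begin{equation}\label{MFG}
\left\{\begin{aligned}
&\widehat v\in\mathop{\rm argmin}_{v\in\law^2_\F(t,T)}J(v;m),\qquad
J(v;m):=\E\Big[\int_t^T f(s,X^v_s,v_s,m_s)\,ds+g(X^v_T,m_T)\Big],\\
&dX^v_s=h(s,X^v_s,v_s,m_s)\,d\bB_s,\quad X^v_t=\xi,\qquad m_s=\law(X^{\widehat v}_s).
\end{aligned}\right.
\end{equation}
Set $\Ham(s,z,m,\pi):=\pi\cdot h(s,z,m)+f(s,z,m)$. The maximum principle leads to the following forward-backward stochastic differential equations (FBSDEs) for $Z=(X,v)$ and $\Pi=(P,Q)$:
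\begin{equation}\label{FB}
\left\{\begin{aligned}
&dX_s=h(s,Z_s,m_s)\,d\bB_s,\qquad X_t=\xi,\qquad m_s=\law(X_s),\\
&dP_s=-D_x\Ham(s,Z_s,m_s,\Pi_s)\,ds+Q_s\,dB_s,\qquad P_T=D_xg(X_T,m_T),\\
&D_v\Ham(s,Z_s,m_s,\Pi_s)=0.
\end{aligned}\right.
\end{equation}
We split the dynamics into a linear part, a part that is $\ell$-Lipschitz in the distribution, and a nonlinear remainder:
\begin{equation}\label{split}
\begin{gathered}
h(s,z,m)=M(s)z+h_0(s,m)+r(s,z,m),\\
M(s)z=\big(b_1(s)x+b_2(s)v,\ \sigma_1(s)x+\sigma_2(s)v\big),\qquad h_0=(b_0,\sigma_0).
\end{gathered}
\end{equation}

The main theorem of \cite{BHTY}, Theorem 3.5 there, solves \eqref{FB} on any horizon when $r=0$ and $\ell=0$. It takes $g$ displacement monotone and $f$ the sum of a strongly convex part and a quasi-monotone part, with
\begin{equation}\label{old}
2\lambda_x-\lambda_m\ge L_x+\frac{(L_v+3l_x)^2}{4\lambda_v}.
\end{equation}
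Here $\lambda_x,\lambda_v$ are convexity moduli, $\lambda_m$ is the quasi-monotonicity constant, and $L_x,L_v,l_x$ are Lipschitz constants of the couplings. Distribution-dependent dynamics have been treated under further restrictions. Theorem 5.2 of \cite{BHTY} and its extension \cite[Theorem 2.1]{BHTY2}, which are the results closest to ours, admit nonlinear drifts. They require the rank condition $(D_vb)(D_vb)^\top\ge\lambda_bI_n$ with $\lambda_b>0$, hence $d\ge n$, and an uncontrolled diffusion that is affine in $x$. Huang \cite[Theorem 2.2]{Hu} admits a controlled diffusion, and even forward-backward states, but his bound on $\ell$ depends on $T$. Jackson--Tangpi \cite{JT} and Bayraktar--Horikawa \cite{BH} assume that the full Hamiltonian is monotone. For $r=0$ this fails as soon as $h_0$ varies in a direction in which the control does not act directly (Remark~\ref{rk:beta}). Strongly dissipative drifts with uncontrolled diffusions are treated in \cite{BM,LT,MZ}.

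We obtain three results. All of them assume Lipschitz cost gradients and the monotonicity assumption (A3) below, which the costs of \cite[Theorem 3.5]{BHTY} satisfy.

First, we remove the hypothesis $\ell=0$. In the notation of \eqref{old}, Theorem~\ref{thm:affine} gives a unique equilibrium for $r=0$ whenever
\begin{equation}\label{new}
2\lambda_x-\lambda_m> L_x+\ell\kappa_x+\frac{(L_v+3l_x+\ell\kappa_v)^2}{8\lambda_v},
\end{equation}
with equality allowed if $\ell=0$. The numbers $\kappa_x,\kappa_v$ are given in \eqref{kappa}. They can be chosen independently of $T$ if $M$ is mean-square stabilizable. Examples~\ref{ex1} and \ref{ex2} exhibit families of games for which this threshold is sharp.

Second, under the strict inequality, Theorem~\ref{thm:generic} admits any sufficiently small remainder $r$ with the curvature decay \eqref{r2}. Both the drift and the diffusion may then be nonlinear in $(x,v,m)$. For stabilizable $M$, the admissible size of $r$ does not depend on $T$. Thus stabilizability replaces the rank condition, and a single control may serve any number of states. We do not optimize this size, and where the rank condition holds, the explicit thresholds of \cite{BHTY,BHTY2} may be larger than ours.

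Third, Theorem~\ref{thm:class} gives necessary and sufficient conditions for a positive threshold independent of $T$ to exist over each bounded class of strongly monotone data. It is proved for constant $b_1,b_2$ and $\sigma_1=\sigma_2=0$.

The main step is an estimate in which the mean field term is cancelled over time by an auxiliary control, so that no pointwise monotonicity of the Hamiltonian is needed. Several other ingredients are borrowed. Horizon-free bounds for optimality systems under stabilizability, and their transfer to exponentially weighted norms, were developed for deterministic control by Gr\"une--Schaller--Schiela \cite{GSS}; see \cite{SWY} for stabilizability in stochastic linear-quadratic control. A small-gain condition for linear-quadratic games already appears in \cite{HCM}. The continuation method is from \cite{HP,PW}. The curvature decay and the cone property come from \cite{BWYY,BHTY}, and a joint cone property for $(P,Q)$ is used for mean field type control in \cite{BHTY3}. Here the cone property is derived from a decoupling field rather than by inverting the first order condition.

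Section~\ref{sec:Hilbert} treats abstract FBSDEs on a Hilbert space. Section~\ref{sec:MFG} proves the maximum principle, solves the game for $r=0$ and gives the examples. Section~\ref{sec:generic} deals with nonlinear drifts and diffusions, and Section~\ref{sec:class} with necessity.

\subsection{Notations}

We write $\law(X)$ for the law of $X$, and $\ip{\cdot}{\cdot}$, $\|\cdot\|_2$ for the inner product and norm of $L^2(\Omega)$. The space $\HH$ carries the Euclidean inner product, and linear maps carry the operator norm. The space $\law^2_\F(t,T)$ consists of the progressively measurable processes with $\|\alpha\|^2:=\int_t^T\|\alpha_s\|_2^2\,ds<\infty$. The space $\mathcal S^2_\F(t,T)$ consists of the continuous adapted processes with $\E\sup_s|\alpha_s|^2<\infty$. A solution of an FBSDE always has $X,P\in\mathcal S^2_\F$ and $v,Q\in\law^2_\F$.

The space $\mathcal P_2(\R^n)$ carries the Wasserstein metric $W_2$. The mean of $m$ is $\bar m$, and
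\[
\Upsilon(z,m):=1+|z|+W_2(m,\delta_0).
\]
The components of $y\in\R^n\times\R^d$ are $y^x$ and $y^v$. The symbol $\de$ denotes the difference between a primed and an unprimed quantity.

\section{Small-Gain Condition for FBSDEs on Hilbert space}\label{sec:Hilbert}

Let $M$ be measurable with $|M(s)|\le L$. Consider processes $z=(x,v)$, $w$, $\pi=(p,q)$ and $y$ in $\law^2_\F(t,T)$, with $x,p\in\mathcal S^2_\F(t,T)$. We call $(z,w)$ a \emph{forward pair} if $dx_s=(Mz_s+w_s)\,d\bB_s$. We call $(\pi,y)$ a \emph{backward pair} if
\[
dp_s=-[M^\top\pi_s+y_s]^x\,ds+q_s\,dB_s,\qquad [M^\top\pi_s+y_s]^v=0 .
\]
For any forward pair and any backward pair, It\^o's formula gives
\begin{equation}\label{dual}
\ip{p_T}{x_T}+\int_t^T\ip{y_s}{z_s}\,ds=\ip{p_t}{x_t}+\int_t^T\ip{\pi_s}{w_s}\,ds .
\end{equation}

We study the system
\begin{equation}\label{AFB}
\left\{\begin{aligned}
&\big(Z,\ \bW(\cdot,X)+\bR(\cdot,Z)\big)\text{ is a forward pair},&& X_t=\xi,\\
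&\big(\Pi,\ \bF(\cdot,Z)+\bN(\cdot,Z,\Pi)\big)\text{ is a backward pair},&& P_T=\bG(X_T).
\end{aligned}\right.
\end{equation}
For each $s$, the coefficients act on square-integrable random vectors. We assume that $\bW,\bR,\bF,\bN$ send processes in $\law^2_\F$ to processes in $\law^2_\F$, and that $\bG$ maps $L^2_{\F_T}$ into itself. Fix a linear subspace $\HH_0\subset\HH$, which will contain the increments of $\bW$.

\begin{condition}[Gains]\label{c:gain}
For some constants $\gamma,\gamma_x,\gamma_v,\gamma_g\ge0$ and some bounded measurable $\Theta:[0,T]\to\R^{d\times n}$, the following hold for every $t\in[0,T]$.
\begin{itemize}
\item[(i)] Every forward pair with $v=\Theta x$ satisfies $\|z\|+\|x_T\|_2\le\gamma(\|x_t\|_2+\|w\|)$.
\item[(ii)] For every deterministic $w\in L^2(t,T;\HH_0)$, there is a forward pair $(\tilde z,w)$ with $\tilde x_t=0$ and
\[
\|\tilde x\|\le\gamma_x\|w\|,\qquad\|\tilde v\|\le\gamma_v\|w\|,\qquad\|\tilde x_T\|_2\le\gamma_g\|w\|.
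\]
\end{itemize}
\end{condition}

Part (i) implies (ii) with $\gamma_x=\gamma_v=\gamma_g=\gamma$, but smaller values are often available. For fixed $T$, Condition~\ref{c:gain} is no restriction: take $\Theta=0$ and use Gr\"onwall's inequality.

\begin{definition}\label{d:stab}
A bounded $M$, given on $[0,\infty)$, is \emph{(mean-square) stabilizable} if there are a bounded measurable $\Theta$ and a constant positive definite matrix $\Sigma$ such that $(\beta,\varsigma):=M(s)(x,\Theta(s)x)$ satisfies
\[
2x\cdot\Sigma\beta+\operatorname{tr}(\varsigma^\top\Sigma\varsigma)\le-|x|^2\qquad\text{for all }s\ge0,\ x\in\R^n.
\]
\end{definition}

In this case, It\^o's formula and Young's inequality give $\frac{d}{ds}\ip{\Sigma x_s}{x_s}\le-\frac12\|x_s\|_2^2+C\|w_s\|_2^2$ when $v=\Theta x$. Integrating, we obtain Condition~\ref{c:gain} with constants independent of $T$.

\begin{condition}\label{c:mono}
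There are nonnegative constants $\Lambda_x,\Lambda_m,\Lambda_v,K_{xx},K_{xv},K_{vx},K_{vv},K_g,\ell$, with $\Lambda_v>0$ and $4\Lambda_x\Lambda_v\ge\Lambda_m^2$, such that for all $s$ and all square-integrable $Z=(X,V)$ and $Z'=(X',V')$, writing $a=\|\de X\|_2$ and $c=\|\de V\|_2$:
\begin{itemize}
\item[(i)] $\ip{\de\bF}{\de Z}\ge\Phi(a,c):=\Lambda_xa^2-\Lambda_mac+\Lambda_vc^2$ and $\ip{\de\bG}{\de X}\ge0$;
\item[(ii)] $\|\de\bF^x\|_2\le K_{xx}a+K_{xv}c$, \ $\|\de\bF^v\|_2\le K_{vx}a+K_{vv}c$ \ and \ $\|\de\bG\|_2\le K_ga$;
\item[(iii)] $\de\bW$ is a deterministic element of $\HH_0$, and $|\de\bW|\le\ell a$.
\end{itemize}
\end{condition}

We call $L$ and the numbers in Conditions~\ref{c:gain} and \ref{c:mono} the \emph{structural constants}. The horizon $T$ is not one of them. Define
\begin{equation}\label{kappa}
\kappa_x:=\gamma_xK_{xx}+\gamma_vK_{vx}+\gamma_gK_g(1+L+\ell),\qquad
\kappa_v:=\gamma_xK_{xv}+\gamma_vK_{vv}+\gamma_gK_gL .
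\end{equation}
Our \emph{small-gain inequality} is
\begin{equation}\label{SG}
\Lambda_x>\ell\kappa_x+\frac{(\Lambda_m+\ell\kappa_v)^2}{4\Lambda_v}.
\end{equation}
Equivalently, for some $\lambda>0$,
\begin{equation}\label{lam}
\Phi(a,c)-\ell a(\kappa_xa+\kappa_vc)\ge\lambda(a^2+c^2),\qquad a,c\ge0 .
\end{equation}

We begin with the case of prescribed forcing terms. Its reduction to a monotone operator on controls is known; see for instance \cite{Mey}.

\begin{lemma}\label{lem:base}
Assume Condition~\ref{c:mono}(i)--(ii). If $\bW,\bR,\bN$ are given processes that do not depend on the unknowns, then \eqref{AFB} has a unique solution.
\end{lemma}

\begin{proof}
Given $v\in\law^2_\F$, solve the linear SDE for $X$ and then the linear BSDE for $\Pi$. Put $\mathcal A(v):=[M^\top\Pi+\bF(\cdot,Z)+\bN]^v$. This map is Lipschitz on $\law^2_\F$, and its zeros are the solutions of \eqref{AFB}. For two controls, $(\de Z,0)$ is a forward pair and $(\de\Pi,\de\bF-(0,\de\mathcal A))$ is a backward pair. By \eqref{dual} and $4\Lambda_x\Lambda_v\ge\Lambda_m^2$,
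\[
\int_t^T\ip{\de\mathcal A_s}{\de v_s}\,ds\ge\Lambda_v\int_t^T\theta_s^2\,ds,\qquad
\theta_s:=\|\de v_s\|_2-\frac{\Lambda_m}{2\Lambda_v}\|\de X_s\|_2 .
\]
The forward equation gives $\|\de X_s\|_2^2\le C\int_t^s(\|\de X_\tau\|_2^2+\theta_\tau^2)\,d\tau$. By Gr\"onwall's inequality, $\|\de v\|^2\le C_T\int_t^T\theta_s^2\,ds$. Hence $\mathcal A$ is strongly monotone, and $v\mapsto v-\delta\mathcal A(v)$ is a contraction for small $\delta>0$.
\end{proof}

Let $y^0,w^0\in\law^2_\F$ and $p^0\in L^2_{\F_T}$. We say that $(y^0,w^0,p^0)$ is an \emph{increment along} $z$ if the relations of Condition~\ref{c:mono} hold with $(z_s,y^0_s,w^0_s)$ in place of $(\de Z,\de\bF,\de\bW)$ for a.e.\ $s$, and with $(x_T,p^0)$ in place of $(\de X,\de\bG)$. The next lemma is our main estimate.

\begin{lemma}\label{lem:est}
Assume Condition~\ref{c:gain} and \eqref{SG}. There are $C_0\ge1$ and $\rho\in(0,1)$, depending only on the structural constants, with the following property. Let $(z,w)$ be a forward pair, $(\pi,y)$ a backward pair and $(y^0,w^0,p^0)$ an increment along $z$. Suppose that, for some nonnegative $\eta\in L^2(t,T)$ and $\bar\eta\ge0$,
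\begin{equation}\label{err}
\|w_s-w^0_s\|_2+\|y_s-y^0_s\|_2\le\rho\big(\|z_s\|_2+\|\pi_s\|_2\big)+\eta_s,\qquad\|p_T-p^0\|_2\le\bar\eta .
\end{equation}
Then, for $\phi_s=e^{\mu(s-t)}$ with $|\mu|\le\rho$,
\begin{equation}\label{est}
\|\phi z\|+\|\phi\pi\|+\|p_t\|_2+\sup_{s}\phi_s\|x_s\|_2\le C_0\big(\|x_t\|_2+\|\phi\eta\|+\phi_T\bar\eta\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Suppose first that \eqref{err} holds with $\rho=0$, and take $\mu=0$. Write $a=\|x\|$, $c=\|v\|$ and $\mathcal E=\|x_t\|_2+\|\eta\|+\bar\eta$. Below, $C$ depends only on the structural constants. It\^o's formula gives
$\|x_s\|_2^2\le\|x_t\|_2^2+2a\|Mz+w\|+\|Mz+w\|^2$. Since $\|w^0\|\le\ell a$, we obtain
\begin{equation}\label{e1}
\sup_s\|x_s\|_2\le(1+L+\ell)a+Lc+\mathcal E .
\end{equation}

Apply \eqref{dual} to $(\pi,y)$ and the forward pair with feedback $\Theta$, initial value $p_t$ and forcing $\pi$. By Condition~\ref{c:gain}(i),
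\[
\|p_t\|_2^2+\|\pi\|^2\le\gamma\big(\|y\|+\|p_T\|_2\big)\big(\|p_t\|_2+\|\pi\|\big).
\]
Together with \eqref{e1} and the bounds on $y^0$ and $p^0$, this gives
\begin{equation}\label{e2}
\|p_t\|_2+\|\pi\|\le2\gamma\big(\|y\|+\|p_T\|_2\big)\le C(\|z\|+\mathcal E).
\end{equation}

Next apply \eqref{dual} to $(\pi,y)$ and the pair $(\tilde z,w^0)$ of Condition~\ref{c:gain}(ii). Using \eqref{e1} and \eqref{kappa}, we find
\begin{equation}\label{e3}
\begin{aligned}
\int_t^T\ip{\pi_s}{w^0_s}\,ds&=\ip{p_T}{\tilde x_T}+\int_t^T\ip{y_s}{\tilde z_s}\,ds\\
&\le\ell a\big(\gamma_g\|p_T\|_2+\gamma_x\|y^x\|+\gamma_v\|y^v\|\big)\le\ell a(\kappa_xa+\kappa_vc+C\mathcal E).
\end{aligned}
\end{equation}

Finally apply \eqref{dual} to $(\pi,y)$ and $(z,w)$. We have $\ip{p^0}{x_T}\ge0$, and $\int_t^T\ip{y^0_s}{z_s}\,ds\ge\Phi(a,c)$ by the Cauchy--Schwarz inequality. Hence
\[
\Phi(a,c)\le\int_t^T\ip{\pi_s}{w^0_s}\,ds+\mathcal E\big(\|z\|+\|x_T\|_2+\|p_t\|_2+\|\pi\|\big).
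\]
By \eqref{lam} and \eqref{e1}--\eqref{e3}, it follows that $\lambda\|z\|^2\le C\mathcal E(\|z\|+\mathcal E)$, so $\|z\|\le C\mathcal E$. With \eqref{e1} and \eqref{e2}, this proves \eqref{est} in the present case, with some constant $C_1\ge1$.

\emph{Step 2.} Set $\rho:=1/(4C_1)$. In the general case, $(\phi z,\phi w+(\mu\phi x,0))$ is a forward pair and $(\phi\pi,\phi y-(\mu\phi p,0))$ is a backward pair. By homogeneity, $(\phi y^0,\phi w^0,\phi_Tp^0)$ is an increment along $\phi z$. Step 1 applies to these objects with the errors
\[
2\rho\big(\|\phi_sz_s\|_2+\|\phi_s\pi_s\|_2\big)+\phi_s\eta_s\qquad\text{and}\qquad\phi_T\bar\eta .
\]
Since $2\rho C_1=1/2$, the first term is absorbed into the left side. This gives \eqref{est} with $C_0=2C_1$.
\end{proof}

\begin{lemma}\label{lem:wp}
Assume Conditions~\ref{c:gain} and \ref{c:mono}, the inequality \eqref{SG}, and
\begin{equation}\label{RN}
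\|\de\bR\|_2+\|\de\bN\|_2\le\rho\big(\|\de Z\|_2+\|\de\Pi\|_2\big).
\end{equation}
Then \eqref{AFB} has a unique solution. For two initial values,
\begin{equation}\label{stab}
\|\de P_s\|_2\le C_0\|\de X_s\|_2\le C_0^2e^{-\rho(s-t)}\|\de\xi\|_2,\qquad s\in[t,T].
\end{equation}
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$ and inputs $I^1,I^2\in\law^2_\F$, replace $(\bW,\bR,\bN)$ by $(\theta\bW,\theta\bR+I^1,\theta\bN+I^2)$. Lemma~\ref{lem:est} applies to the difference of two solutions with the same $\theta$. The increment is $(\de\bF,\theta\de\bW,\de\bG)$, and the errors are $\eta_s=\|\de I^1_s\|_2+\|\de I^2_s\|_2$ and $\bar\eta=0$. This gives uniqueness. Used on $[s,T]$ with $\mu=0$, and on $[t,T]$ with $\mu=\rho$, it gives the two inequalities in \eqref{stab}.

For $\theta=0$, the system is solvable for all inputs by Lemma~\ref{lem:base}. Suppose this holds for some $\theta$. Given $(\tilde Z,\tilde\Pi)\in\law^2_\F$, add $\delta\bW(\cdot,\tilde X)+\delta\bR(\cdot,\tilde Z)$ and $\delta\bN(\cdot,\tilde Z,\tilde\Pi)$ to the two inputs, and let $(Z,\Pi)$ be the solution. By \eqref{est}, this map has Lipschitz constant at most $C_0\delta(\ell+\rho)$ for the norm $\|Z\|+\|\Pi\|$. When this number is less than $1$, the fixed point solves the system with parameter $\theta+\delta$. We reach $\theta=1$ in finitely many steps.
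\end{proof}

\section{Solvability of MFG with distribution-dependent dynamics}\label{sec:MFG}

\subsection{Maximum principle}

All coefficients are Borel measurable. We make the following assumptions.

\medskip\noindent\textbf{(A1)} The dynamics have the form \eqref{split}, with $|M(s)|\le L$, $|h_0(s,\delta_0)|\le L_0$ and $r(s,0,\delta_0)=0$. The map $h_0(s,\cdot)$ is $\ell$-Lipschitz, and its increments lie in $\HH_0$. The map $r$ is differentiable in $z$, and for some $\epsilon\ge0$,
\begin{align}
|r(s,z',m')-r(s,z,m)|&\le\epsilon\big(|z'-z|+W_2(m,m')\big),\label{r1}\\
|D_zr(s,z',m')-D_zr(s,z,m)|&\le\epsilon\,\frac{|z'-z|+W_2(m,m')}{\Upsilon(z,m)}.\label{r2}
\end{align}

\noindent\textbf{(A2)} The costs $f$ and $g$ have at most quadratic growth. The derivatives $D_zf$ and $D_xg$ exist and are Lipschitz in $(z,m)$, uniformly in $s$. Both $|D_zf(s,0,\delta_0)|$ and $|D_xg(0,\delta_0)|$ are at most $L_0$.

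\medskip\noindent\textbf{(A3)} The maps
\[
\bF(s,Z):=D_zf(s,Z,\law(X)),\qquad\bG(X):=D_xg(X,\law(X))
\]
satisfy Condition~\ref{c:mono}(i), with $\Lambda_v>0$ and $4\Lambda_x\Lambda_v\ge\Lambda_m^2$.

\medskip
By (A2), Condition~\ref{c:mono}(ii) holds with some constants, which we fix. By (A1), Condition~\ref{c:mono}(iii) holds for $\bW(s,X):=h_0(s,\law(X))$. We also fix constants for which Condition~\ref{c:gain} holds. Note that $\epsilon=0$ means $r=0$. In this section, square integrability of $h_0(\cdot,\delta_0)$ would suffice in place of its boundedness.

Displacement monotonicity is known to imply convexity at a fixed measure \cite{GMMZ,MM}. We need the following version.

\begin{lemma}\label{lem:freeze}
Under (A2) and (A3), for each fixed $m$, the maps $Z\mapsto D_zf(s,Z,m)$ and $X\mapsto D_xg(X,m)$ satisfy Condition~\ref{c:mono}(i)--(ii) with the same constants.
\end{lemma}

\begin{proof}
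Take an event $A$ of probability $\delta$ and an independent $\zeta$ with law $m$. Let $Z=z$ and $Z'=z'$ on $A$, and $Z=Z'=(\zeta,0)$ on $A^c$. Divide the inequalities in (i) by $\delta$. In (ii), restrict the left sides to $A$ and divide by $\sqrt\delta$. As $\delta\to0$, the laws of $X$ and $X'$ tend to $m$. We obtain the inequalities at the fixed measure $m$ for the deterministic points $z,z'$. They extend to random points by the Cauchy--Schwarz and Minkowski inequalities.
\end{proof}

\begin{theorem}\label{thm:MP}
Assume (A1)--(A3). Every equilibrium of \eqref{MFG} is the control component of a solution of \eqref{FB}. Conversely, the control component of a solution is an equilibrium if $\epsilon=0$, or if the solution has the cone property
\begin{equation}\label{cone}
|\Pi_s|\le K_*\Upsilon(Z_s,m_s),\qquad ds\otimes d\mathbb P\text{-a.e.},
\end{equation}
with a constant $K_*$ such that $\Phi(a,c)\ge\epsilon K_*(a^2+c^2)$ for all $a,c\ge0$.
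\end{theorem}

\begin{proof}
Fix a continuous flow $m$ and a control $v$ with state $X$. Let $\Pi$ solve the BSDE in \eqref{FB}, which is linear with bounded coefficients. For another control $v'$, It\^o's formula for $P\cdot\de X$ gives
\begin{equation}\label{expand}
J(v';m)-J(v;m)=\int_t^T\ip{D_v\Ham(s,Z_s,m_s,\Pi_s)}{\de v_s}\,ds+S+\int_t^T\ip{\Pi_s}{\tilde r_s}\,ds .
\end{equation}
Here
\[
S:=\E\Big[\int_t^T(\de f-D_zf\cdot\de Z_s)\,ds+\de g-D_xg\cdot\de X_T\Big],\qquad\tilde r_s:=\de r-D_zr\,\de Z_s,
\]
with all derivatives taken along $(Z,m)$. Lemma~\ref{lem:freeze}, (A2) and standard SDE estimates give
\[
\tfrac12\Phi(\|\de X\|,\|\de v\|)\le S\le C_T\|\de v\|^2 .
\]
By \eqref{r1} and \eqref{r2},
\[
|\tilde r_s|\le\epsilon\min\Big\{2|\de Z_s|,\ \frac{|\de Z_s|^2}{2\Upsilon(Z_s,m_s)}\Big\}.
\]

Suppose $v$ is optimal, and take $v'=v+\theta u$ with $u\in\law^2_\F$. Then $\|\de Z\|=O(\theta)$. The last term of \eqref{expand} is bounded in absolute value by $2\epsilon\,\big\||\Pi|(1\wedge|\de Z|)\big\|\,\|\de Z\|$, which is $o(\theta)$ by dominated convergence. As $u$ is arbitrary, $D_v\Ham=0$.

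Conversely, for a solution of \eqref{FB}, the first term on the right of \eqref{expand} vanishes. The last term vanishes if $\epsilon=0$, and it is at least $-\frac12\epsilon K_*\|\de Z\|^2$ under \eqref{cone}. In both cases $J(v';m)\ge J(v;m)$.
\end{proof}

\subsection{Well-posedness of FBSDEs \eqref{FB}}

\begin{theorem}\label{thm:affine}
Assume (A1)--(A3) with $r=0$. Suppose that either $\ell=0$ or \eqref{SG} holds. Then, for every $(t,\xi)$, FBSDEs \eqref{FB} have a unique solution, and its control component is the unique equilibrium of MFG \eqref{MFG}. Under \eqref{SG}, the solutions also satisfy \eqref{stab}.
\end{theorem}

\begin{proof}
FBSDEs \eqref{FB} are \eqref{AFB} with $\bR=\bN=0$. Use Lemma~\ref{lem:base} if $\ell=0$, and Lemma~\ref{lem:wp} if \eqref{SG} holds. Theorem~\ref{thm:MP} identifies solutions with equilibria.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 3.5]{BHTY} shows that its hypotheses imply (A3) with
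\[
\Lambda_x=2\lambda_x-\lambda_m-L_x,\qquad\Lambda_m=L_v+3l_x,\qquad\Lambda_v=2\lambda_v .
\]
Then \eqref{SG} becomes \eqref{new}, and that theorem is contained in the case $\ell=0$. When $\ell=0$ and $4\Lambda_x\Lambda_v>\Lambda_m^2$, the costs also satisfy the condition of \cite{JT} for affine dynamics, so the main point of Theorem~\ref{thm:affine} is the case $\ell>0$.

The constant $\ell$ need not be small. If the control can cancel the directions in $\HH_0$ instantly at a bounded cost, we may take $\gamma_x=\gamma_g=0$. Any $\ell$ is then allowed once $\Lambda_x$ is large enough.
\end{remark}

\begin{remark}\label{rk:beta}
Let $r=0$, and let $V,V'$ minimize $\Ham$ at $(X,\law(X),\Pi)$ and $(X',\law(X'),\Pi')$. The $\beta$-monotonicity of \cite[Condition 2.1]{BHTY} with $\Gamma_\beta=0$, and the Hamiltonian condition \cite[(1.9)]{JT}, both require
\[
\ip{\de h}{\de\Pi}-\ip{\de D_x\Ham}{\de X}=\ip{\de h_0}{\de\Pi}-\ip{\de D_zf}{\de Z}
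\]
to be nonpositive. Suppose some increment $\de h_0$ lies outside $\{M(s)(0,v):v\in\R^d\}$. Choose $\pi_0$ orthogonal to this space with $\pi_0\cdot\de h_0>0$. Adding $\tau\pi_0$ to $\Pi'$ leaves $V'$ unchanged, and the expression tends to $+\infty$ with $\tau$. So both conditions fail, however small $\ell$ is. Theorem~\ref{thm:affine} has no such restriction.
\end{remark}

\subsection{Sharpness}

In both examples, $t=0$, $\xi=0$ and $\sigma=0$. The costs are convex at fixed $m$, so \eqref{expand} shows that every solution of \eqref{FB} gives an equilibrium.

\begin{example}\label{ex1}
Let $n=d=2$ and identify $\R^2$ with $\mathbb C$, keeping the real inner product. Take $\Lambda_v>0$ and $\Lambda_x,\Lambda_m,\ell\ge0$ with $\ell\Lambda_m=0$. Put $\nu:=\Lambda_m+\ell\Lambda_v$ and
\[
b=v+i\ell\bar m,\qquad f=\frac{\Lambda_x}2|x|^2+\frac{\Lambda_v}2|v|^2-\Lambda_m\,v\cdot(i\bar m),\qquad g=\frac\nu2\,x\cdot(i\bar m).
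\]
The inequalities in Condition~\ref{c:mono}(i) hold. With $\HH_0=\R^2\times\{0\}$ and $\tilde v=-w$, we have $\gamma_x=\gamma_g=0$ and $\gamma_v=1$. So $\kappa_x=\Lambda_m$ and $\kappa_v=\Lambda_v$, and \eqref{SG} reads $4\Lambda_x\Lambda_v>\nu^2$.

Suppose instead that $4\Lambda_x\Lambda_v<\nu^2$. For deterministic processes, \eqref{FB} reduces to
\[
p=-\Lambda_v\dot x+i\nu x,\qquad\Lambda_v\ddot x-i\nu\dot x-\Lambda_xx=0,\qquad x_0=0,\qquad p_T=\tfrac12i\nu x_T .
\]
Let $\delta:=\sqrt{\nu^2-4\Lambda_x\Lambda_v}/(2\Lambda_v)$, and choose $T$ with $\cos\delta T=0$. Every multiple of $x_s=e^{i\nu s/(2\Lambda_v)}\sin\delta s$ is a solution, so there are infinitely many equilibria. Hence the right side of \eqref{SG} cannot be multiplied by any factor less than $1$. The case $\ell=0$ shows that the number $8$ in \eqref{new} is optimal.
\end{example}

\begin{example}\label{ex2}
Here the mean field acts on a coordinate that the control cannot reach. Let $n=2$, $d=1$, $0<\delta\le1$ and
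\[
b=(-x^1+\ell|\bar m|,\ \delta v),\qquad f=\tfrac12|z|^2,
\]
and let $g$ be a convex quadratic form in $x$. Let $\HH_0$ be the first drift direction. With $\tilde v=0$, we have $\gamma_x=\gamma_g=1$ and $\gamma_v=0$. Then \eqref{SG} reads $1>\ell+O(K_g)$. Thus any $\ell<1$ gives a unique equilibrium for all $T$ and $\delta$, provided $K_g$ is small.

Let $\ell>1$ and $\delta<\ell-1$. Put $x^2_s=\sinh\delta s$, $v_s=\cosh\delta s$ and $p^2_s=-v_s/\delta$. Solve $\dot x^1=-x^1+\ell|x|$ with $x^1_0=0$. Then $x^1_s>0$ for $s>0$ and $\dot x^1\ge(\ell-1)x^1$, so $(|x^2_T|+|p^2_T|)/x^1_T\to0$ as $T\to\infty$. Fix $\theta>0$, set $p^1_T=\theta x^1_T$, and solve the adjoint equation for $p^1$ backward. For large $T$, the function
\begin{equation}\label{gdef}
g(x):=\frac{(p_T\cdot x)^2}{2\,p_T\cdot x_T}
\end{equation}
is convex and satisfies $Dg(x_T)=p_T$. Moreover $K_g=|p_T|^2/(p_T\cdot x_T)\to\theta$. All nonnegative multiples of $(x,v,p)$ solve \eqref{FB}. So for every $\ell>1$, uniqueness fails with arbitrarily small $K_g$.
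\end{example}

\section{The case for generic drift and diffusion}\label{sec:generic}

When $r\ne0$, the term $(D_zr)^\top\Pi$ in \eqref{FB} need not be Lipschitz. Without a rank condition, the equation $D_v\Ham=0$ gives no bound on $\Pi$. We truncate this term and then show that the truncation is never active.

\begin{theorem}\label{thm:generic}
Assume (A1)--(A3) and \eqref{SG}. There are $\epsilon_0>0$ and $K_*$, depending only on $L_0$ and the structural constants, such that the following holds if $\epsilon\le\epsilon_0$. For every $(t,\xi)$, FBSDEs \eqref{FB} have a unique solution. It satisfies \eqref{stab} and \eqref{cone}, and its control component is the unique equilibrium of MFG \eqref{MFG}.
\end{theorem}

\begin{proof}
Let $K_*\ge1$ be a number to be chosen, and suppose that
\begin{equation}\label{eps}
\epsilon\le\epsilon_0:=\min\{\rho/6,\lambda\}/K_* .
\end{equation}
The constants $C_2,C_3,C_4$ below depend only on $L_0$ and the structural constants. In particular, they do not depend on $K_*$.

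\emph{Step 1: truncation.} Let $\mathcal T_R$ be the projection of $\HH$ onto the closed ball of radius $R$ about the origin. The point $\mathcal T_R\pi$ is $1$-Lipschitz in $\pi$ and in $R$. Define
\[
N(s,z,m,\pi):=D_zr(s,z,m)^\top\mathcal T_{K_*\Upsilon(z,m)}\pi .
\]
From $|D_zr|\le\epsilon$ and \eqref{r2}, we obtain
\[
|N|\le\epsilon|\pi|,\qquad|\de N|\le\epsilon|\de\pi|+2\epsilon K_*\big(|\de z|+W_2(m,m')\big).
\]
Hence $\bR(s,Z):=r(s,Z,\law(X))$ and $\bN(s,Z,\Pi):=N(s,Z,\law(X),\Pi)$ satisfy \eqref{RN}. Let $(Z,\Pi)$ be the solution of \eqref{AFB} given by Lemma~\ref{lem:wp}, and put $m_s=\law(X_s)$.

\emph{Step 2: a mean-square bound for $P$.} Apply Lemma~\ref{lem:est} on $[s,T]$ to the solution itself, with the increment
\[
\big(\bF(\cdot,Z)-\bF(\cdot,0),\ \bW(\cdot,X)-\bW(\cdot,0),\ \bG(X_T)-\bG(0)\big).
\]
Since $\|\bR\|_2\le2\epsilon\|Z\|_2$ and $\|\bN\|_2\le\epsilon\|\Pi\|_2$, the bound \eqref{err} holds with $\eta\equiv2L_0$ and $\bar\eta=L_0$. Taking $\mu=-\rho$, we obtain
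\begin{equation}\label{Pms}
\|P_s\|_2\le C_0\Big(\|X_s\|_2+\frac{2L_0}{\sqrt{2\rho}}+L_0\Big)\le C_2(1+\|X_s\|_2).
\end{equation}

\emph{Step 3: a pointwise bound for $P$.} Freeze the flow $m$ in the truncated system. The frozen system has deterministic coefficients that act pointwise, and $(Z,\Pi)$ solves it. By Lemma~\ref{lem:freeze}, Lemma~\ref{lem:wp} applies to it with the same $C_0$ and $\rho$.

Take two of its solutions on $[s,T]$ and $A\in\F_s$. The process equal to the first solution on $A$ and to the second on $A^c$ is again a solution. So \eqref{stab} gives $\|1_A\de P_s\|_2\le C_0\|1_A\de X_s\|_2$. As $A$ is arbitrary,
\begin{equation}\label{loc}
|\de P_s|\le C_0|\de X_s|\quad\text{a.s.}
\end{equation}

Let $U(s,x)$ be the value at time $s$ of the $P$-component of the frozen system started from $(s,x)$. All iterations in the proofs of Lemmas~\ref{lem:base} and \ref{lem:wp} can be carried out among processes adapted to the increments of $B$ after $s$. Hence $U(s,x)$ is deterministic. By \eqref{loc}, $U(s,\cdot)$ is $C_0$-Lipschitz, and almost surely $|P_s-U(s,x)|\le C_0|X_s-x|$ for all rational $x$. Therefore $P_s=U(s,X_s)$ a.s. It follows that $|U(s,0)|\le\|P_s\|_2+C_0\|X_s\|_2$. With \eqref{Pms}, we obtain
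\begin{equation}\label{Ppt}
|P_s|\le C_3\big(1+|X_s|+\|X_s\|_2\big)\le C_3\Upsilon(Z_s,m_s).
\end{equation}

\emph{Step 4: a pointwise bound for $Q$.} A Lipschitz decoupling field is known to bound the martingale integrand; see \cite{Del}. We give an argument that needs no smoothness or nondegeneracy. Write $\E_s$ for the conditional expectation given $\F_s$. For $s<s'$, the variable $U(s',X_s)$ is $\F_s$-measurable, so
\[
\E_s|P_{s'}-\E_sP_{s'}|^2\le\E_s|P_{s'}-U(s',X_s)|^2\le C_0^2\,\E_s|X_{s'}-X_s|^2 .
\]
Fix $t\le s_1<s_2\le T$ and $A\in\F_{s_1}$. Multiply by $1_A$, take expectations, and sum over a partition of $[s_1,s_2]$ with mesh $\delta$. The drifts of $X$ and $P$ lie in $\law^2_\F$, so the squared $L^2$ norms of their integrals over the subintervals sum to $O(\delta)$. Letting $\delta\to0$ and using It\^o's isometry, we find
\[
\E\Big[1_A\int_{s_1}^{s_2}|Q_s|^2\,ds\Big]\le C_0^2\,\E\Big[1_A\int_{s_1}^{s_2}|\sigma(s,Z_s,m_s)|^2\,ds\Big].
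\]
The sets $(s_1,s_2]\times A$ form a semiring that generates the predictable $\sigma$-field, and both integrands agree a.e.\ with predictable processes. Hence, a.e.,
\[
|Q_s|\le C_0|\sigma(s,Z_s,m_s)|\le C_0(L+L_0+\ell+1)\Upsilon(Z_s,m_s).
\]
With \eqref{Ppt}, this gives $|\Pi_s|\le C_4\Upsilon(Z_s,m_s)$.

Now choose $K_*:=\max\{1,C_4\}$. The truncation is then inactive, so $(Z,\Pi)$ solves \eqref{FB} and satisfies \eqref{cone}. By \eqref{lam}, \eqref{eps} and Theorem~\ref{thm:MP}, its control is an equilibrium. The estimate \eqref{stab} is inherited from the truncated system.

\emph{Step 5: uniqueness.} Let $(Z',\Pi')$ be any solution of \eqref{FB} with the same initial value. We do not assume that it has the cone property. Using \eqref{r2}, and \eqref{cone} for $(Z,\Pi)$ alone, we obtain
\[
\big|D_zr(s,Z'_s,m'_s)^\top\Pi'_s-D_zr(s,Z_s,m_s)^\top\Pi_s\big|
\le\epsilon|\de\Pi_s|+\epsilon K_*\big(|\de Z_s|+\|\de X_s\|_2\big).
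\]
With \eqref{r1} and \eqref{eps}, this shows that the difference of the two solutions satisfies \eqref{err} for the increment $(\de\bF,\de\bW,\de\bG)$, with $\eta=0$ and $\bar\eta=0$. By Lemma~\ref{lem:est}, the difference vanishes. Uniqueness of the equilibrium follows from the first assertion of Theorem~\ref{thm:MP}.
\end{proof}

\begin{corollary}\label{cor}
Let $M$ be stabilizable. Fix $L_0$ and the constants of Condition~\ref{c:mono}(i)--(ii), with $4\Lambda_x\Lambda_v>\Lambda_m^2$. There is $\epsilon_*>0$ such that, for all data satisfying (A1)--(A3) with these constants and $\ell,\epsilon\le\epsilon_*$, MFG \eqref{MFG} has a unique equilibrium for every $T$ and every $(t,\xi)$.
\end{corollary}

\begin{proof}
Take $\HH_0=\HH$ and gains independent of $T$. Then \eqref{SG} holds for some $\ell_0>0$ independent of $T$. Apply Theorem~\ref{thm:generic} with the Lipschitz constant $\ell_0$, and put $\epsilon_*=\min\{\ell_0,\epsilon_0\}$.
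\end{proof}

\begin{remark}
The dynamics in Assumption (A1$'$) of \cite{BHTY} satisfy (A1) with $M(s)=D_zh(s,0,\delta_0)$, $\ell=0$ and, in the notation there, $\epsilon=\sqrt2\max\{L_b^x,L_b^v,L_b^m,l_m\}$. Their rank condition makes $M$ stabilizable, with $\Sigma=I_n$ and $\Theta$ a large negative multiple of $b_2^\top$.

Stabilizability is much weaker. For $n\ge2$, the chain of integrators
\[
dx^j=x^{j+1}\,ds\quad(j<n),\qquad dx^n=v\,ds
\]
has a single control and violates the rank condition, but it is stabilizable. Corollary~\ref{cor} lets us add, for example, small multiples of $(1+|z|^2+W_2^2(m,\delta_0))^{1/2}$ to every entry of its drift and its diffusion, on all horizons at once.
\end{remark}

\section{Necessity of the conditions on the linear system}\label{sec:class}

In this section, $b_1$ and $b_2$ are constant and $\sigma_1=\sigma_2=0$. The terms $h_0$ and $r$ may still enter the diffusion. Let $\RR:=\sum_{j=0}^{n-1}\operatorname{Range}(b_1^jb_2)$ be the reachable subspace, and let $\Gamma$ be the orthogonal projection onto it. Write $\hat x=\Gamma x$ and $\check x=x-\Gamma x$. The \emph{uncontrollable eigenvalues} are those of $\check b_1:=(I-\Gamma)b_1|_{\RR^\perp}$. Let $\omega$ be their largest real part, with $\omega=-\infty$ if $\RR=\R^n$.

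We use the following standard facts \cite{Son}. The space $\RR$ is invariant under $b_1$, the space $\RR^\perp$ is invariant under $b_1^\top$, and $b_2^\top$ vanishes on $\RR^\perp$. By the pole-shifting theorem, $\Theta$ can be chosen so that $(b_1+b_2\Theta)|_\RR$ has any prescribed real monic characteristic polynomial of degree $\dim\RR$. Together with Lyapunov's equation, this shows that the system restricted to $\RR$ is stabilizable, and that $M$ is stabilizable if and only if $\omega<0$.

\begin{definition}
For $\Lambda\ge1$, let $\mathscr C(\Lambda)$ be the class of data $(h_0,r,f,g)$ satisfying (A1)--(A3) with $\Lambda_x=\Lambda_v=1/\Lambda$, $\Lambda_m=0$, and with $L_0$ and the constants of Condition~\ref{c:mono}(ii) at most $\Lambda$. The pair $(b_1,b_2)$ is \emph{robust} if, for each $\Lambda$, there is $\epsilon_*>0$ such that \eqref{MFG} has exactly one equilibrium for all $T$, all $(t,\xi)$ and all data in $\mathscr C(\Lambda)$ with $\ell,\epsilon\le\epsilon_*$. It is \emph{robust in the distribution} if the same holds for the data with $\ell\le\epsilon_*$ and $r=0$.
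\end{definition}

\begin{theorem}\label{thm:class}
Let $b_1,b_2$ be constant and $\sigma_1=\sigma_2=0$.
\begin{itemize}
\item[(i)] The pair $(b_1,b_2)$ is robust if and only if $\omega<0$.
\item[(ii)] It is robust in the distribution if and only if $\omega\le0$ or $b_2=0$.
\end{itemize}
\end{theorem}

\begin{proof}
In both counterexamples below, $t=0$, $\xi=0$ and $\sigma=0$.

\emph{Sufficiency in (i).} This is Corollary~\ref{cor}.

\emph{Necessity in (i).} Let $\omega\ge0$. Using an eigenvector of $b_1^\top|_{\RR^\perp}$ whose eigenvalue has real part $\omega$, we find a nonzero $u_0\in\RR^\perp$ such that $u_s:=e^{-sb_1^\top}u_0$ satisfies $|u_s|\le1$ for all $s\ge0$. For $T\ge2$, put
\[
f=\tfrac12|z|^2+u_s\cdot x,\qquad g=0,\qquad p_s:=(T-s)u_s .
\]
Then $\dot p=-b_1^\top p-u$ and $b_2^\top p=0$. Take $\chi\in C_c^\infty(\R^{n+d};[0,1])$ equal to $1$ on $\{|z|\le2\}$. For a number $R$ to be chosen independently of $T$, define
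\[
\psi_1(z):=\chi(z)\Big[\tfrac12+(|v|^2-1)^2-\tfrac12|v|^2\Big],\qquad
\psi_2(m):=\min\big\{1,(R+1-W_2(m,\delta_0))^+\big\},
\]
and take the drift
\[
b=b_1x+b_2v+1_{[0,1]}(s)\,\psi_1(z)\psi_2(m)\,\frac{p_s}{|p_s|^2}.
\]

The function $\psi_1\psi_2$ and its $z$-derivative are bounded and Lipschitz, and they vanish where $\Upsilon\ge R'$ for some $R'$. This implies a bound of the form \eqref{r2}. Indeed, the bound is clear if $\Upsilon(z,m)\le2R'$. Otherwise, either both derivatives vanish or $|z'-z|+W_2(m,m')\ge\Upsilon(z,m)/2$. We put the value of the drift at $(0,\delta_0)$ into $h_0$. For large $T$, the data then lie in $\mathscr C(1)$, with $\ell=0$ and $\epsilon=O(1/T)$.

Integrating $\frac d{ds}(p_s\cdot X_s)$ over $[0,T]$ gives, for every control and every flow,
\[
J(v;m)=\E\Big[\frac12\int_0^T|Z_s|^2\,ds+\int_0^1\psi_1(Z_s)\psi_2(m_s)\,ds\Big].
\]
Fix a unit vector $v_0$. Consider the controls that alternate between $v_0$ and $-v_0$ on $2j$ equal subintervals of $[0,1]$ and vanish afterwards. Along them $\psi_1=0$ on $[0,1]$, and $X\to0$ uniformly on $[0,T]$ as $j\to\infty$. So $\inf_vJ(v;m)\le\frac12$ for every $m$.

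An equilibrium must therefore satisfy $J\le\frac12$, and hence $\|Z\|^2\le1+2\sup|\psi_1|$. The state equation then gives
\[
\sup_{s\le1}\|X_s\|_2\le L\big(1+2\sup|\psi_1|\big)^{1/2}+\frac{\sup|\psi_1|}{\min_{s\le1}|u_s|}.
\]
Let $R$ be the right side. Then $\psi_2(m_s)=1$ on $[0,1]$ at any equilibrium. Now
\[
\tfrac12|z|^2+\psi_1(z)=\chi\Big[\tfrac12+\tfrac12|x|^2+(|v|^2-1)^2\Big]+(1-\chi)\tfrac12|z|^2\ge\tfrac12,
\]
with equality only if $x=0$ and $|v|=1$. So an equilibrium has $X=0$ and $|v|=1$ a.e.\ on $[0,1]$, which forces $b_2v=0$. If $b_2$ is injective, there is no equilibrium. Otherwise, for a unit vector $v_0\in\ker b_2$, both controls $\pm v_01_{[0,1]}$ are equilibria. Letting $T\to\infty$, we see that the pair is not robust.

\emph{Sufficiency in (ii).} If $b_2=0$, the state solves an uncontrolled Lipschitz McKean--Vlasov equation. The unique equilibrium is obtained by minimizing the strongly convex function $f$ pointwise in $v$.

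Let $b_2\ne0$ and $\omega\le0$. For a deterministic $w\in L^2(t,T;\HH)$, let $X^w$ be the state given by Lemma~\ref{lem:base} with $\bW=w$ and $\bR=\bN=0$. By Theorem~\ref{thm:MP}, equilibria correspond to fixed points of
\[
\Psi(w)_s:=h_0(s,\law(X^w_s)).
\]
Let $(Z,\Pi)$ and $(Z+z,\Pi+\pi)$ be the solutions for $w$ and $w+\de w$. Put $\hat z=(\hat x,v)$ and $\hat\pi=(\Gamma p,\Gamma q)$. For the system restricted to $\RR$,
\[
\big(\hat z,\ \Gamma\de w+(\Gamma b_1\check x,0)\big)\text{ is a forward pair},\qquad
\big(\hat\pi,\ (\Gamma\de\bF^x,\de\bF^v)\big)\text{ is a backward pair}.
\]
Let $y^0$ be the projection of $\bF(\cdot,Z+\hat z)-\bF(\cdot,Z)$ onto $\RR\times\R^d$, and let $p^0=\Gamma[\bG(X_T+\hat x_T)-\bG(X_T)]$. Then $(y^0,0,p^0)$ is an increment along $\hat z$, and \eqref{err} holds with $\eta_s=C(\|\check x_s\|_2+|\de w_s|)$ and $\bar\eta=C\|\check x_T\|_2$.

The restricted system is stabilizable, and it satisfies \eqref{SG} with $\ell=0$. Lemma~\ref{lem:est} thus gives $\rho>0$ and $C$, independent of $T$, such that for $\phi_s=e^{-\rho(s-t)}$,
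\[
\|\phi\hat x\|\le C\big(\|\phi\check x\|+\phi_T\|\check x_T\|_2+\|\phi\de w\|\big).
\]
The process $\phi\check x$ starts from $0$ and solves a linear SDE with drift matrix $\check b_1-\rho I$ and additive forcing $\phi(I-\Gamma)\de w$. Since $\omega\le0$, all eigenvalues of this matrix have negative real part. The computation after Definition~\ref{d:stab} yields $\|\phi\check x\|+\phi_T\|\check x_T\|_2\le C\|\phi\de w\|$. Hence
\[
\|\phi\,\de\Psi\|\le\ell\|\phi x\|\le C\ell\|\phi\de w\|,
\]
where $C$ depends only on $(b_1,b_2,\Lambda)$. So $\Psi$ is a contraction when $C\ell<1$.

\emph{Necessity in (ii).} Let $b_2\ne0$ and $\omega>0$. Choose $\Theta$, vanishing on $\RR^\perp$, such that $A:=b_1+b_2\Theta$ has a nilpotent restriction $\hat A$ to $\RR$. Take $f=\frac12|v-\Theta x|^2+\frac\delta2|x|^2$. With a drift forcing $w$ valued in $\RR^\perp$, the deterministic form of \eqref{FB} is
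\begin{equation}\label{ode}
v=\Theta x-b_2^\top p,\qquad\dot x=Ax-b_2b_2^\top p+w,\qquad\dot p=-A^\top p-\delta x .
\end{equation}
In particular, $\check x$ and $\zeta:=(\hat x,\hat p)$ solve the closed system
\[
\dot{\check x}=\check b_1\check x+w,\qquad\dot\zeta=H_\delta\zeta+(\Gamma b_1\check x,0),\qquad
H_\delta:=\begin{pmatrix}\hat A&-b_2b_2^\top\\-\delta I&-\hat A^\top\end{pmatrix}.
\]
The matrix $H_0$ is nilpotent, so we can fix $\delta>0$ with $|e^{sH_\delta}|\le Ce^{\omega s/2}$ for all $s\ge0$.

Start from $x_0=0$ and a fixed $\hat p_0$ with $b_2^\top\hat p_0\ne0$. When $w=0$, we have $\dot x_0\ne0$, so $\hat x$ does not vanish on some compact interval $\mathcal I\subset(0,\infty)$ of positive length. Using an eigenvector of $\check b_1$, choose $u_s=e^{s\check b_1}u_0$ such that $e^{-\omega s}|u_s|$ lies between two positive constants. For small $\theta>0$, take $w_s=\theta1_{\mathcal I}(s)u_s$. Then
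\[
\check x_s=\theta\,|\mathcal I\cap[0,s]|\,u_s,\qquad|\zeta_s|\le C\big(e^{\omega s/2}+\theta e^{\omega s}\big),
\]
and $|x_s|$ is bounded away from $0$ on $\mathcal I$, uniformly in small $\theta$. Consequently, for $T$ large enough depending on $\theta$, we have $|\zeta_T|\le C'|\check x_T|$ with $C'$ independent of $\theta$.

Set $\check p_T:=(1+C'^2)\check x_T$, and solve for $\check p$ backward in \eqref{ode}. Then $p_T\cdot x_T\ge|\check x_T|^2>0$ and $|p_T|\le C|\check x_T|$. So the function $g$ in \eqref{gdef} is convex, satisfies $Dg(x_T)=p_T$, and has $K_g$ bounded independently of $\theta$. Define
\[
b_0(s,m):=\frac{x_s\cdot\bar m}{|x_s|^2}\,w_s\quad\text{for }s\in\mathcal I,\qquad b_0(s,m):=0\quad\text{otherwise}.
\]
These data lie in a class $\mathscr C(\Lambda)$ independent of $\theta$, with $r=0$ and $\ell\le C\theta$. Every multiple of $(x,v,p)$ solves \eqref{FB} with $Q=0$. Also $v\ne0$, since the zero control gives the zero state. By Theorem~\ref{thm:MP}, there are infinitely many equilibria. Letting $\theta\to0$ completes the proof.
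\end{proof}

\begin{remark}
When $\sigma_1$ or $\sigma_2$ is nonzero, or $M$ depends on time, stabilizability is still sufficient by Corollary~\ref{cor}. We do not claim that it is necessary in those cases.
\end{remark}

\end{document}
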